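\documentclass[10pt]{article}

\usepackage{geometry}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\prob}{prob}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fb}{\overline{F}}

\title{Pure equilibria in Poisson-picking pools,\\ and a characterization of the Gumbel distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether the agents in a winners-take-all betting pool can reach an equilibrium without randomizing. For Poisson-picking pools, where $n$ agents bet on which of $m$ independent Poisson processes will have the most events, we prove that a pure Nash equilibrium exists for every choice of rates if and only if $n\le4$ or $m=2$. In all other cases existence fails on a non-empty open set of rates, whatever the highest rate is. We then consider pools whose scores are constants plus i.i.d.\ noise with a continuous distribution function. We prove that all the pools with a given noise have a pure equilibrium if and only if the noise is Gumbel. In particular, a bet on which of several independent Poisson processes first reaches $g$ events has a pure equilibrium for all rates and pool sizes exactly when $g=1$.
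\end{abstract}

\section{Introduction}

In a \textbf{winners-take-all} pool it pays to disagree with other people, but this does not always call for randomness. Take the following example from \cite{Mol19}:

\begin{quote}
Three friends stake one unit each on the winner of a match, which the favorite wins with probability $0.6$. Those who are right share the pot, and the stakes are returned if nobody is right.
\end{quote}

\noindent The symmetric equilibrium of this game is mixed. However, the friends can also agree that two of them take the favorite and one takes the underdog. They then expect fractions $0.3$, $0.3$ and $0.4$ of the pot, and none of them gains by switching. We study whether such a \textbf{pure equilibrium} is still available when there is a whole league to choose from. Here are two bets that the friends could make:

\begin{quote}
Teams score according to independent Poisson processes, and each friend names a team. In the first bet, the pot goes to the backers of the named team or teams with the \emph{most goals} after one time unit. In the second bet, it goes to the backers of the named team that \emph{scores first}.
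\end{quote}

\noindent The first bet is the \textbf{Poisson-picking pool} of Molina \cite{Mol19}. Its teams are ordered by quality in a very strong sense, so one might expect the friends to be able to settle on their picks. We show that four friends always can, while five or more sometimes cannot, even with only three teams. In the second bet any number of friends can. This turns out to be exceptional: among all models with additive i.i.d.\ continuous noise, only the one behind the second bet always has a pure equilibrium.

The closest earlier work that we know of is the following:

\begin{enumerate}[(a)]
\item Molina \cite{Mol19} analyzes the symmetric equilibria of Poisson-picking pools with two agents or two processes, and simulates some larger pools. For two agents his equilibrium is pure. For two processes, a pure equilibrium exists because every symmetric game with two strategies has one \cite{CRVW04}.

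\item A pool is also a Hotelling game on finitely many locations, in which the outcomes play the role of consumers. N\'u\~nez and Scarsini \cite{NS16} prove that such games have pure equilibria when rankings are strict and there are enough agents. Frongillo, Hsu, Monroe and Thilagar \cite{FHMT26} show that $n\ge 2/p_{\min}$ agents are enough when first place is never tied, where $p_{\min}$ is the smallest probability of coming first. They also design rankings of three options with no pure equilibrium just below this threshold. Like ours, their examples use the fact that a lone agent who abandons an option can recover part of its winning probability elsewhere. In our setting the rankings cannot be designed, since they come from independent scores in a prescribed family.

\item Yellott \cite{Yel77} proves that the Gumbel distribution is the only i.i.d.\ noise whose choice probabilities satisfy Luce's choice axiom. We arrive at the same distribution from a strategic hypothesis, the existence of pure equilibria, without assuming any identity between choice probabilities.
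\end{enumerate}

Section \ref{sec:model} defines the games. Section \ref{sec:poisson} finds the sizes for which Poisson-picking pools always have a pure equilibrium, and Section \ref{sec:noise} characterizes the Gumbel distribution. Agents maximize their expected payoff throughout.

\section{Rigorous model definition}
\label{sec:model}

\begin{definition}
Let $n,m\ge2$, and let $Y_1,\ldots,Y_m$ be independent real random variables, called scores. In the \textbf{pool} $(n,m,Y_1,\ldots,Y_m)$, each of $n$ agents pays one unit into a pot and picks an option in $\{1,\ldots,m\}$. Each agent receives the score of her option, and the pot is divided equally among the agents with the highest score.
\end{definition}

\begin{definition}
A pool is a \textbf{Poisson-picking pool} if each $Y_j$ is Poisson, with rate $\lambda_j>0$. Given a continuous distribution function $F$, a pool is an \textbf{$F$-pool} if $Y_j=\mu_j+\eps_j$, where the locations $\mu_j$ are real constants and the $\eps_j$ are i.i.d.\ with distribution function $F$. We call $F$ \textbf{Gumbel} if $F(y)=\exp(-e^{-(y-\mu)/\sigma})$ for some $\mu\in\mathbb R$ and $\sigma>0$.
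\end{definition}

The \emph{share} of an agent is her expected fraction of the pot. Shares add up to $1$, so some agent always has a share of at most $1/n$. If $K$ is the multiset of picks of the other agents, we write $u(j|K)$ for the random fraction obtained by picking $j$, and $U(j|K)$ for its expectation. We write multisets as words, such as $112$ or $1^22$, and $K+j$ is $K$ with one more copy of $j$. A profile of picks is a \textbf{pure equilibrium} if each pick is a best response to the others.

Note that once the scores of the other agents are fixed, the fraction obtained by an agent is a non-decreasing function of her own score.

\section{Analytical study of Poisson-picking pools}
\label{sec:poisson}

\subsection{Comparing two options}

Write $i\succeq j$ if $Y_i$ and $Y_j$ have densities with respect to a common measure such that
\[
f_i(y)f_j(y')\ge f_i(y')f_j(y)\qquad\text{whenever } y>y'.
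\]
This is the likelihood ratio order. For Poisson scores it holds when $\lambda_i\ge\lambda_j$, with strict inequalities when $\lambda_i>\lambda_j$.

\begin{lemma}\label{lem:compare}
Let $i$ and $j$ be distinct options with $i\succeq j$.
\begin{enumerate}[(a)]
\item If $K$ contains at most as many copies of $i$ as of $j$, then $U(i|K)\ge U(j|K)$. In a Poisson-picking pool with $\lambda_i>\lambda_j$, the inequality is strict.
\item If a multiset $L$ of $n-2$ picks contains $h$, but neither $i$ nor $j$, then
\[
U(i|L+j)-U(h|L+j)\ge U(j|L+i)-U(h|L+i).
\]
\item If $n=4$ and $h\ne i,j$, then $U(i|ijj)-U(h|ijj)\ge U(j|iij)-U(h|iij)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each part, fix all the scores except $Y_i$ and $Y_j$. Let $D(Y_i,Y_j)$ be the left side minus the right side, with $u$ in place of $U$. Then $D(y,y)=0$, and a pair of values $y>y'$ contributes
\begin{equation}\label{eq:pair}
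\bigl(f_i(y)f_j(y')-f_i(y')f_j(y)\bigr)D(y,y')+f_i(y')f_j(y)\bigl(D(y,y')+D(y',y)\bigr)
\end{equation}
to the expectation of $D$. It is therefore enough to check that $D(y,y')\ge0$ and $D(y,y')+D(y',y)\ge0$.

(a) Let $k\le l$ be the numbers of copies of $i$ and $j$ in $K$. Let $M$ be the highest score among the remaining members of $K$ (or $-\infty$ if there are none), and let $t$ be the number of them that attain it. Let $\psi_k(y)$ be $0$, $1/(1+k+t)$ or $1/(1+k)$, according to whether $y<M$, $y=M$ or $y>M$.
\begin{itemize}
\item If $k\ge1$, then $D(y,y')=\psi_k(y)$ and $D(y',y)=-\psi_l(y)\ge-\psi_k(y)$.
\item If $k=l=0$, then $D(y,y')=\psi_0(y)-\psi_0(y')=-D(y',y)$.
\item If $k=0<l$, then $D(y,y')=\psi_0(y)-\psi_l(y')\ge0$ and $D(y',y)=-\psi_l(y)$. Their sum is at least $1-\frac12-\frac12$ if $y>M$, and equals $\psi_0(y)-\psi_l(y)$ otherwise.
\end{itemize}
Both conditions hold in each case. In the Poisson case with $\lambda_i>\lambda_j$, the term \eqref{eq:pair} is positive when $(y,y')=(1,0)$ and all other scores are $0$.

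(b) Here $D(y',y)=-D(y,y')$. If $y$ is below the highest score in $L$, then $D(y,y')=0$. Otherwise, when $(Y_i,Y_j)=(y,y')$ we have $u(i|L+j)\ge u(h|L+j)$ and $u(j|L+i)=0$, so $D(y,y')\ge0$.

(c) Again $D(y',y)=-D(y,y')$. When $(Y_i,Y_j)=(y,y')$ we have $u(i|ijj)=\frac12$ and $u(j|iij)=0$. The difference $u(h|ijj)-u(h|iij)$ is $\frac16$ if $Y_h=y$, and $0$ otherwise. Thus $D(y,y')\ge\frac13$.
\end{proof}

\subsection{At most four agents, or only two processes}

\begin{theorem}\label{th:four}
A pool has a pure equilibrium if $m=2$, or if $n\le4$ and $i\succeq j$ for all $i<j$. In particular, every Poisson-picking pool with $n\le4$ or $m=2$ has a pure equilibrium.
\end{theorem}

\begin{proof}
For $m=2$ we recall the standard argument \cite{CRVW04}. Let $k\le n$ be the largest integer such that $k=0$ or $2$ is a best response to $1^{n-k}2^{k-1}$. Then $1^{n-k}2^k$ is an equilibrium.

For $n\le 4$, Lemma \ref{lem:compare}(a) shows that a best response to $K$ can be found among the following candidates, where options larger than $m$ are to be ignored:
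\[
\begin{array}{c|c|c|c|c|c}
K & 1,\ 11,\ 111,\ 13,\ 113,\ 134 & 12,\ 122,\ 124 & 112 & 123 & 23,\ 234\\ \hline
\text{candidates} & 1,2 & 1,3 & 1,2,3 & 1,4 & 1
\end{array}
\]

Let $n=2$. Part (a) gives $U(1|2)\ge U(2|2)=\frac12$, so $U(2|1)\le\frac12=U(1|1)$. Hence $11$ is an equilibrium.

Let $n=3$. If $111$ is not an equilibrium, then $2$ is a best response to $11$. If $1$ is a best response to $12$, it follows that $112$ is an equilibrium. Otherwise $3$ is a best response to $12$. Part (b) with $L=1$ then shows that $2$ is a best response to $13$, and $123$ is an equilibrium.

Let $n=4$. If $1111$ is not an equilibrium, then $2$ is a best response to $111$. Consider a best response to $112$ among the three candidates. If it is $1$, then $1112$ is an equilibrium. If it is $2$, then $1$ is a best response to $122$ by part (c), and $1122$ is an equilibrium. If it is $3$, then $2$ is a best response to $113$ by part (b) with $L=11$. In this last case $1123$ is an equilibrium, unless $4$ is a best response to $123$. But then part (b), with $h=1$ and $L=12$ or $L=13$, shows that $3$ is a best response to $124$ and $2$ is a best response to $134$. So $1234$ is an equilibrium.
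\end{proof}

\subsection{At least five agents, at least three processes}

\begin{theorem}\label{th:five}
Let $n\ge5$, $m\ge3$ and $\lambda_1>0$. There is a non-empty open set of vectors $(\lambda_2,\ldots,\lambda_m)\in(0,\lambda_1)^{m-1}$ for which the Poisson-picking pool with $n$ agents and rates $\lambda_1,\ldots,\lambda_m$ has no pure equilibrium.
\end{theorem}

\begin{proof}
Suppose first that $m=3$, and put $a=n-2\ge3$. We describe a profile by the numbers $(c_1,c_2,c_3)$ of agents on each process. We will make every move in the cycle
\[
(a,2,0)\longrightarrow(a-1,2,1)\longrightarrow(a,1,1)\longrightarrow(a,2,0)
\]
profitable. With $L=1^{a-1}2$, the gains of the three moving agents are
\begin{align*}
G_1&=U(3|L+2)-U(1|L+2),\\
G_2&=U(1|L+3)-U(2|L+3),\\
G_3&=U(2|L+1)-U(3|L+1).
\end{align*}
Define
\begin{align*}
p_0&=\tfrac1a\prob(Y_1>\max(Y_2,Y_3)), & p_1&=\tfrac1a\prob(Y_3=Y_1>Y_2), & p_2&=\tfrac1a\prob(Y_3>Y_1>Y_2),\\
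q_0&=\tfrac12\prob(Y_2>\max(Y_1,Y_3)), & q_1&=\tfrac12\prob(Y_3=Y_2>Y_1), & q_2&=\tfrac12\prob(Y_3>Y_2>Y_1).
\end{align*}
These numbers are positive, with sums $p=\sum_i p_i=\frac1a\prob(Y_1>Y_2)$ and $q=\sum_i q_i=\frac12\prob(Y_2>Y_1)$. Put also
\[
\hat p=p_0+\tfrac a{a+1}p_1+p_2,\qquad \hat q=q_0+\tfrac23q_1+q_2.
\]
Splitting according to the set of processes tied at the top, we find
\begin{gather*}
U(2|L+1)-U(1|L+2)=q-p,\qquad U(3|L+2)-U(3|L+1)=\tfrac{p_1}{a+1}-\tfrac{q_1}3,\\
G_2=p_0+\tfrac a{a+1}p_1-q_0-\tfrac23q_1.
\end{gather*}
Therefore
\begin{equation}\label{eq:gains}
G_1+G_3=\hat q-\hat p,\qquad G_2=\hat p-\hat q+q_2-p_2.
\end{equation}

\medskip\noindent\emph{Step 1.} We claim that $\hat p=\hat q$ implies
\begin{equation}\label{eq:strict}
p>\tfrac23q,\qquad q>\tfrac a{a+1}p,\qquad G_2>0.
\end{equation}
The first two inequalities follow from $p\ge\hat p>\frac a{a+1}p$ and $q\ge\hat q>\frac23q$. The first one gives $\prob(Y_1>Y_2)\ge3p>2q=\prob(Y_2>Y_1)$, so $\lambda_1>\lambda_2$.

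For the third we use Chebyshev's covariance inequality, in the following form: a weighted mean of a non-decreasing sequence cannot increase when the weights are multiplied by a non-increasing, non-negative sequence. For $y\ge1$, let $\pi_1(y)=\prob(Y_1=y>Y_2)$ and $\pi_2(y)=\prob(Y_2=y>Y_1)$. Writing $(y)_i=y(y-1)\cdots(y-i+1)$, we have
\[
\frac{\pi_1(y)}{\pi_2(y)}=\frac{\sum_{i=1}^y(y)_i\lambda_2^{-i}}{\sum_{i=1}^y(y)_i\lambda_1^{-i}}.
\]
This is the mean of the increasing sequence $(\lambda_1/\lambda_2)^i$ with weights $(y)_i\lambda_1^{-i}$. Passing from $y+1$ to $y$ multiplies the weights by $(y+1-i)/(y+1)$, so $\pi_1/\pi_2$ is non-decreasing in $y$.

Next, $ap_i/(2q_i)$ is the mean of $\pi_1/\pi_2$ with weights $\pi_2\kappa_i$, where
\[
\kappa_0(y)=\prob(Y_3<y),\qquad\kappa_1(y)=\prob(Y_3=y),\qquad\kappa_2(y)=\prob(Y_3>y).
\]
Both $\kappa_2/\kappa_0$ and $\kappa_2/\kappa_1=\sum_{i\ge1}\lambda_3^i/(y+i)_i$ decrease with $y$. Hence $p_2/q_2\le p_0/q_0$ and $p_2/q_2\le p_1/q_1$. If we had $p_2\ge q_2$, then $p_i\ge q_i$ for all $i$, and $\frac a{a+1}>\frac23$ would give $\hat p>\hat q$. So $p_2<q_2$, and $G_2>0$ by \eqref{eq:gains}.

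\medskip\noindent\emph{Step 2.} We now choose the rates. For $\lambda_2\in(0,\lambda_1]$, the gain $G_3$ is continuous in the rates and strictly decreasing in $\lambda_3$. It is positive at $\lambda_3=0$. At $\lambda_3=\lambda_2$ it is at most $0$, by Lemma \ref{lem:compare}(a) applied to $3\succeq2$. So it has a unique zero $\lambda_3(\lambda_2)\in(0,\lambda_2]$, which depends continuously on $\lambda_2$.

Along this curve $G_1=\hat q-\hat p$. This is negative for small $\lambda_2$, since $q\to0$ while $\hat p>\frac a{a+1}p$ stays away from $0$. It is positive at $\lambda_2=\lambda_1$, where $\hat q>\frac23q\ge p\ge\hat p$. Let $\lambda_2^*<\lambda_1$ be its largest zero. The inequalities \eqref{eq:strict} hold at that point, and hence near it. Take $\lambda_2$ slightly above $\lambda_2^*$, so that $G_1>0$, and then $\lambda_3$ slightly below $\lambda_3(\lambda_2)$. We obtain rates $\lambda_1>\lambda_2>\lambda_3>0$ that satisfy \eqref{eq:strict}, $G_1>0$ and $G_3>0$.

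\medskip\noindent\emph{Step 3.} For these rates, the strict form of Lemma \ref{lem:compare}(a) shows that an equilibrium must have $c_1\ge c_2\ge c_3$. Each such profile has a profitable move:
\begin{itemize}
\item In $(n,0,0)$, moving to process $2$ gains $(2(a+1)q-ap)/n>0$.
\item In $(n-1,1,0)$, moving from $1$ to $2$ gains $q-\frac a{a+1}p>0$.
\item In $(a,2,0)$ and $(a,1,1)$, the moves of the cycle gain $G_1$ and $G_3$.
\item If $c_2\ge3$ and $c_3=0$, moving from $2$ to $1$ gains $\frac{ap}{c_1+1}-\frac{2q}{c_2}\ge p-\frac23q>0$.
\item If $c_2\ge2$ and $c_3\ge1$, moving from $2$ to $1$ gains
\[
\frac{ap_0}{c_1+1}+\frac{ap_1}{c_1+c_3+1}-\frac{2q_0}{c_2}-\frac{2q_1}{c_2+c_3}\ge G_2>0.
\]
\end{itemize}

Finally, if $m>3$, give the additional processes rate $0$ for the moment. An agent on one of them strictly gains by moving to process $1$, so every profile still has a profitable move. These are finitely many strict inequalities between continuous functions of the rates. They therefore hold on a neighborhood, which contains an open set of positive rates.
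\end{proof}

Note that the two theorems together cover every pair $(n,m)$:

\begin{corollary}
All Poisson-picking pools with $n$ agents and $m$ processes have a pure equilibrium if and only if $n\le4$ or $m=2$.
\end{corollary}

\section{Analytical study of other noise distributions}
\label{sec:noise}

By \eqref{eq:gains}, the total gain around our cycle is $q_2-p_2$. What makes it positive is that an outsider takes proportionally more from the second favorite than from the first. This suggests that equilibria should exist when outsiders take from everyone in proportion, and only then. The main result of this section confirms this:

\begin{theorem}\label{th:gumbel}
Let $F$ be a continuous distribution function. Then every $F$-pool, for all $n$, $m$ and $\mu_1,\ldots,\mu_m$, has a pure equilibrium if and only if $F$ is Gumbel.
\end{theorem}

We assume nothing about the support, the tails or the existence of a density. Since $F$ is continuous, distinct options are almost surely not tied.

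\subsection{Gumbel noise}

\begin{proof}[Proof of the ``if'' part of Theorem \ref{th:gumbel}]
Put $\theta_j=e^{\mu_j/\sigma}$. By the usual logit formula (see \cite{Yel77}), option $j$ has the highest score in a set $C\ni j$ with probability $\theta_j/\sum_{i\in C}\theta_i$. Assume that $\theta_1\ge\cdots\ge\theta_m$, and let $\Theta_r=\theta_1+\cdots+\theta_r$.

We distribute the agents by the Jefferson--D'Hondt apportionment method \cite{BY82}, applied to a suitable number of top options. For $k\ge1$, give the \emph{seat} $(j,k)$ the value $\theta_j/k$. List the seats by decreasing value, with ties broken in favor of smaller $j$. Let $z_r$ be the value of the $n$-th seat among those with $j\le r$. Let $r$ be the smallest index such that
\[
r=m\qquad\text{or}\qquad\theta_{r+1}/\Theta_{r+1}\le z_r/\Theta_r.
\]
Fill the first $n$ seats with $j\le r$, and let $c_1\ge\cdots\ge c_r$ be the resulting numbers of agents. If $r>1$, minimality gives
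\begin{equation}\label{eq:minimal}
z_{r-1}<\theta_r(\Theta_r-\theta_r)/\Theta_r<\theta_r.
\end{equation}
So fewer than $n$ seats precede $(r,1)$, and $c_r\ge1$. Every agent therefore has a share of at least $z_r/\Theta_r$.

Consider an agent on an option $i$ with $c_i\ge2$. Moving to another $j\le r$ gives her $\theta_j/((c_j+1)\Theta_r)\le z_r/\Theta_r$. Moving to $j>r$ gives her at most $\theta_{r+1}/\Theta_{r+1}\le z_r/\Theta_r$.

Now suppose that $c_i=1$, so that $r>1$ and $c_r=1$. Moving to $j>r$ only replaces her option by one that is no better. Among the seats with $j<r$, exactly the first $n-1$ are filled, so $\theta_j/(c_j+1)\le z_{r-1}$ for $j<r$. This also holds for $j=r\ne i$, since $\theta_r/2\le\theta_i/2$. Moreover,
\[
\theta_i(\Theta_r-\theta_i)-\theta_r(\Theta_r-\theta_r)=(\theta_i-\theta_r)(\Theta_r-\theta_i-\theta_r)\ge0.
\]
By \eqref{eq:minimal}, moving to another $j\le r$ gives her at most $z_{r-1}/(\Theta_r-\theta_i)<\theta_i/\Theta_r$, which is her current share.
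\end{proof}

\subsection{A family of test pools}

For the converse we build pools in which the last of many long shots is only barely worth backing. Fix integers $s\ge2$, $r_1,r_2\ge1$ and $k_1,k_2\ge3$, and put
\[
x_1=r_1k_1-s^{-2},\qquad x_2=r_2k_2+s^{-2},\qquad n=x_1+x_2+s.
\]
The pool has $n$ agents and three groups of options. For $j=1,2$, group $j$ has $r_j$ options with location $\mu_j$. Group $0$ has $s+1$ options with location $\mu_0$, which we call \emph{long shots}.

Let \emph{field $l$} consist of groups $1$ and $2$ together with $l$ long shots. Let $A_j(l)$ be the probability that the highest score in field $l$ is in group $j$, and $v_l$ the probability that it belongs to a given one of the $l$ long shots. Write $v=v_{s+1}$. We call the pool a \textbf{test pool} if
\[
v>0,\qquad A_1(s)=x_1v,\qquad A_2(s)=x_2v.
\]
Let $\beta_j=1-A_j(s+1)/A_j(s)$ be the proportion that group $j$ loses to the last long shot.

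\begin{lemma}\label{lem:test}
Let $F$ be continuous. For all $s,r_1,r_2,k_1,k_2$ as above and every $\mu_0$, there are $\mu_1,\mu_2$ that give a test pool. Every test pool has $\mu_1,\mu_2>\mu_0$ and $\frac1{n+1}\le v<\frac1n$. If it has a pure equilibrium, then $\beta_2\le\beta_1+s^{-2}$.
\end{lemma}

\begin{proof}
For $(z_0,z_1,z_2)$ in the closed probability simplex, set $\mu_j=\log z_j$, allowing $-\infty$. The vector
\[
\phi=(\phi_0,\phi_1,\phi_2)=(v,\;A_1(s)/x_1,\;A_2(s)/x_2)
\]
depends continuously on $z$, because the top score in fields $s$ and $s+1$ is almost surely finite and unique. It never vanishes, since $A_1(s)=A_2(s)=0$ forces $v=1/(s+1)$. Also, $\phi_j=0$ whenever $z_j=0$. So $\phi/(\phi_0+\phi_1+\phi_2)$ is a continuous self-map of the simplex that sends each face into itself. By a standard consequence of Brouwer's theorem, it is onto. A preimage of the barycenter has positive coordinates and gives a test pool. A common shift of the locations then gives $\mu_0$ any prescribed value.

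Now take any test pool. Let $M_j$ be the highest score in group $j$, and let $W=F(\max(M_1,M_2)-\mu_0)$. Since $F(\eps)$ is uniform on $[0,1]$ when $\eps$ has distribution function $F$,
\[
v_l=E\int_W^1t^{l-1}\,dt=\frac{1-E(W^l)}l.
\]
As $v>0$, we see that $v_l$ is strictly decreasing in $l$, while $lv_l$ is non-decreasing. The probabilities in field $s$ add up to $1=(n-s)v+sv_s$. It follows that
\begin{equation}\label{eq:v}
\frac1{n+1}\le v<\frac1n<v_s<2v.
\end{equation}
Let $w_j=A_j(s+1)/r_j$ be the probability that a given option of group $j\in\{1,2\}$ beats all other options. We have
\[
A_j(s+1)\ge1-(s+1)v-A_{3-j}(s)>\frac{x_j-1}n>\frac{r_jk_j}{2n},
\]
and so
\begin{equation}\label{eq:w}
w_j>\frac{k_j}{2n}>\frac1n.
\end{equation}
In particular $w_j>v$, which forces $\mu_j>\mu_0$.

Consider a pure equilibrium. Every option in groups $1$ and $2$ is picked, since otherwise an agent with share at most $1/n$ would move there by \eqref{eq:w}.

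Every long shot is picked as well. Indeed, if exactly $l\le s$ of them are picked, every agent can secure $v_{l+1}$ by moving to a new one. For $l<s$ this is more than $1/n$ by \eqref{eq:v}, which is impossible. For $l=s$, every share must be at least $v$. Then each option of group $1$ has at most $k_1-1$ agents, each option of group $2$ has at most $k_2$, and each picked long shot has one. This accounts for fewer than $n$ agents.

Groups $1$ and $2$ therefore hold at most $r_1k_1+r_2k_2-1$ agents. So some option $o$, in a group $j\in\{1,2\}$, holds at most $k_j-1$. Joining $o$ gives at least $w_j/k_j>v/2$, so each long shot has exactly one agent, whose share is $v$. If she joined an option of group $2$ with at most $k_2-1$ agents, her long shot would leave the field and she would get at least $x_2v/(r_2k_2)>v$. Hence every option of group $2$ has at least $k_2$ agents, and $o$ is in group $1$.

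An agent in group $2$ thus has at most $w_2/k_2$, and could get at least $w_1/k_1$ at $o$. We conclude that $w_1/k_1\le w_2/k_2$, that is,
\[
\Bigl(1-\frac{s^{-2}}{r_1k_1}\Bigr)(1-\beta_1)\le\Bigl(1+\frac{s^{-2}}{r_2k_2}\Bigr)(1-\beta_2).
\]
This gives $\beta_2\le\beta_1+s^{-2}$.
\end{proof}

We will use the lemma along sequences of test pools with $s\to\infty$. Write $\Fb=1-F$, let $J\in\{1,2\}$ be the index of the larger of $M_1$ and $M_2$, and put
\[
T_j=s\Fb(M_j-\mu_0),\qquad\alpha_j=E(e^{-T_j};J=j),\qquad\gamma_j=E(T_je^{-T_j};J=j).
\]
Here $E(X;B)$ is the expectation of $X$ times the indicator of $B$. Note that $T_J=\min(T_1,T_2)$, and that
\[
A_j(s)=E\bigl((1-T_j/s)^s;J=j\bigr),\qquad s\beta_jA_j(s)=E\bigl(T_j(1-T_j/s)^s;J=j\bigr).
\]
The function $(1+t)\,|(1-t/s)^s-e^{-t}|$ tends to $0$ uniformly for $t\in[0,s]$. Therefore
\begin{equation}\label{eq:alpha}
\alpha_j=A_j(s)+o(1)=x_j/n+o(1).
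\end{equation}
If the test pools have pure equilibria, and $x_1/n$ and $x_2/n$ stay away from $0$, the lemma gives
\begin{equation}\label{eq:key}
\frac{\gamma_2}{\alpha_2}\le\frac{\gamma_1}{\alpha_1}+o(1).
\end{equation}
Finally, $\mu_j>\mu_0$ implies that $\prob(T_j>t)\le(1-t/s)^{r_j}$ for $0\le t\le s$. In particular,
\begin{equation}\label{eq:tight}
\prob(T_j>t)\le e^{-t}\quad\text{for all }t\ge0,\qquad\text{if }r_j=s.
\end{equation}

\subsection{Arbitrary continuous noise}

Call $\xi$ a \emph{two-sided point} of a random variable if both $(\xi-\delta,\xi)$ and $(\xi,\xi+\delta)$ have positive probability for every $\delta>0$. For a variable without atoms, all but countably many points of the support are two-sided. The two-sided points are then uncountable and dense in the support.

\begin{proof}[Proof of the ``only if'' part of Theorem \ref{th:gumbel}]
Assume that every $F$-pool has a pure equilibrium. Let
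\[
\rho=\liminf_{z\to\infty}\frac{\Fb(z+1)}{\Fb(z)},
\]
with $\rho=0$ if $\Fb$ vanishes somewhere. We first rule out $\rho=0$ and $\rho=1$.

\medskip\noindent\emph{Step 1: $\rho>0$.} Suppose that $\rho=0$. For each $N\ge3$ there is a $y$ with $\Fb(y)>0$ and $\Fb(y+1/N)\le N^{-2}\Fb(y)$. If $\Fb$ vanishes somewhere, take $y$ just below its first zero. Otherwise take $z$ with $\Fb(z+1)\le N^{-2N}\Fb(z)$, and divide $[z,z+1]$ into $N$ equal parts.

Let $s=\lceil N/\Fb(y)\rceil$, and take a test pool with $(r_1,k_1)=(1,s)$ and $(r_2,k_2)=(s,3)$. Then $n=5s$, so $\alpha_1\to\frac15$ and $\alpha_2\to\frac35$ as $N\to\infty$. Since $F$ is uniformly continuous, the probability that $M_1-\mu_0$ lies in $[y,y+1/N]$ tends to $0$. Outside this event, $T_1\ge N$ or $T_1\le2/N$. Hence $\gamma_1\to0$, and \eqref{eq:key} gives $\gamma_2\to0$.

So $E(T_Je^{-T_J})\to0$. The variables $T_J\le T_2$ are tight by \eqref{eq:tight}, and therefore $T_J\to0$ in probability. But then $\alpha_1+\alpha_2=E(e^{-T_J})\to1$, a contradiction.

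\medskip\noindent\emph{Step 2: $\rho<1$.} Suppose that $\rho=1$. By monotonicity, $\Fb(z+y)/\Fb(z)\to1$ as $z\to\infty$, for every real $y$. Take test pools with $(r_1,k_1)=(s,3)$, $(r_2,k_2)=(1,s)$ and $s\to\infty$, so that $\alpha_1\to\frac35$ and $\alpha_2\to\frac15$.

We have $T_2=s\Fb(d+\eps)$, where $d=\mu_2-\mu_0$ and $\eps$ has distribution function $F$. If $d$ were bounded along a subsequence, then $T_2\to\infty$ and $\alpha_2\to0$ along it. So $d\to\infty$. Pass to a subsequence on which $s\Fb(d)\to\tau\in[0,\infty]$. Then $T_2\to\tau$ in probability. From $\alpha_2\le E(e^{-T_2})\le\alpha_1+\alpha_2$ we get $0<\tau<\infty$. It follows that $\gamma_2/\alpha_2\to\tau$.

On the other hand, $J=1$ implies $T_1\le T_2$, and is implied by $T_1<T_2$. Using \eqref{eq:tight} to bound $\prob(T_1\le\tau/2)$ from below, we obtain
\[
\tau\alpha_1-\gamma_1=E\bigl((\tau-T_1)e^{-T_1};J=1\bigr)\ge\frac\tau2e^{-\tau/2}\bigl(1-e^{-\tau/2}\bigr)-o(1).
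\]
So $\limsup\gamma_1/\alpha_1<\tau$, which contradicts \eqref{eq:key}.

\medskip\noindent\emph{Step 3: the winner of a pair is independent of the winning score.} We now know that $0<\rho<1$. Choose $z_N\to\infty$ along which the lower limit is attained. The functions $y\mapsto\Fb(z_N+y)/\Fb(z_N)$ are non-increasing. For each $y$, they eventually lie between $(\rho/2)^{|y|+1}$ and its reciprocal. By Helly's selection theorem, we may assume that they converge pointwise to a non-increasing function $h:\mathbb R\to(0,\infty)$. Since $h(0)=1$ and $h(1)=\rho$, there is a point $y_0$ with $h>\rho$ to its left and $h\le\rho$ to its right.

Let $\eps_1,\eps_2$ be independent with distribution function $F$, and let $\Delta$ be a two-sided point of $\eps_2-\eps_1$. Put
\[
V_1=\Delta+\eps_1,\qquad V_2=\eps_2,\qquad V=\max(V_1,V_2),
\]
and let $I$ be the index of the maximum. We will show that $I$ and $V$ are independent.

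Fix a two-sided point $\xi$ of $V$, and let $H(y)=h(y-\xi+y_0)$. For $t>0$, define the positive numbers
\[
\Lambda_j(t)=E(e^{-tH(V)};I=j)\quad(j=1,2),\qquad\Lambda_0(t)=1-\Lambda_1(t)-\Lambda_2(t).
\]
Fix $t$. Let $V_0$ be a variable with values in $[-\infty,\infty]$, independent of $(V_1,V_2)$, such that $\prob(V_0\le y)=e^{-tH(y)}$ at the continuity points of $H$. Then $\Lambda_j(t)$ is the probability that $V_j$ is the largest of $V_0,V_1,V_2$. Note that $V_0$ gives positive probability to every neighborhood of $\xi$, and that $\prob(V_0<y)>0$ for every real $y$.

For large $N$, take a test pool with
\[
s=\lceil t/\Fb(z_N)\rceil,\qquad\mu_0=\xi-y_0-z_N,\qquad r_1=r_2=1,\qquad k_j=\lceil s\Lambda_j(t)/\Lambda_0(t)\rceil.
\]
Then $s\Fb(y-\mu_0)\to tH(y)$ for every $y$. So the highest score $Z$ among $s$ long shots converges in distribution to $V_0$. By \eqref{eq:alpha}, the probability that group $j$ wins in field $s$ tends to $\Lambda_j(t)$, for $j=0,1,2$.

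Put $d_0=0$, $d_1=\mu_1-\Delta$ and $d_2=\mu_2$, so that the best scores of the three groups in field $s$ can be written as $Z+d_0$, $V_1+d_1$ and $V_2+d_2$. We claim that $d_1,d_2\to0$. If not, there are $\delta>0$, a subsequence, and a partition of $\{0,1,2\}$ into non-empty sets $B$ and $B'$, such that $d_i-d_j\ge\delta$ for all $i\in B$ and $j\in B'$. The probability that a group in $B$ wins is then at least what it would be with shifts $\delta$ on $B$ and $0$ on $B'$. As $V_1$ and $V_2$ have no atoms, we can pass to the limit and get
\[
\prob\Bigl(\max_{i\in B}V_i>\max_{j\in B'}V_j\Bigr)\ge\prob\Bigl(\max_{i\in B}V_i+\delta>\max_{j\in B'}V_j\Bigr).
\]
So $\max_{B'}V_j-\max_BV_i$ lies in $(0,\delta)$ with probability $0$. If the partition separates $1$ from $2$, this is false, because $0$ is a two-sided point of $V_1-V_2$ and $V_0$ has positive conditional probability of being below both. If it does not separate them, this is false because $\xi$ is a two-sided point of $V$ and lies in the support of $V_0$. This proves the claim.

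Almost surely $V_1$ and $V_2$ are distinct continuity points of $H$. By the claim and the monotonicity of $\Fb$, we then have $J\to I$ and $T_j\to tH(V_j)$ almost surely. Bounded convergence gives $\alpha_j\to\Lambda_j(t)$ and $\gamma_j\to-t\Lambda_j'(t)$. Thus \eqref{eq:key} becomes
\[
\Lambda_1'(t)/\Lambda_1(t)\le\Lambda_2'(t)/\Lambda_2(t).
\]
The same argument with the roles of $V_1$ and $V_2$ exchanged gives the opposite inequality. So $\Lambda_1/\Lambda_2$ is constant on $(0,\infty)$, and letting $t\to0$ shows that the constant is $\theta=\prob(I=1)/\prob(I=2)$.

By uniqueness of Laplace transforms, $H(V)$ has the same law given $I=1$ as given $I=2$. The events $H(V)>\rho$ and $V<\xi$ agree almost surely, so
\[
\prob(V<\xi\mid I=1)=\prob(V<\xi\mid I=2).
\]
This holds on a dense subset of the support of $V$. Both sides are continuous in $\xi$ and locally constant outside the support, so it holds for all $\xi$.

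\medskip\noindent\emph{Step 4: identifying $F$.} We finish with the classical link between this independence property and powers of distribution functions (see for instance \cite{RR90}). With $F_1(y)=F(y-\Delta)$, Step 3 says that $F\,dF_1=\theta F_1\,dF$. Dividing by $FF_1$ and integrating from $y$ to $\infty$, we get
\[
F(y-\Delta)=F(y)^\theta\qquad\text{whenever }F(y)F(y-\Delta)>0.
\]
Take $\Delta\ne0$. If $F$ vanished somewhere, exactly one side of this equation would tend to $0$ at the left end of its range of validity. So $F>0$ everywhere, and $F<1$ everywhere by Step 1.

The function $\chi=\log(-\log F)$ is therefore continuous on $\mathbb R$, and $\chi(y-\Delta)-\chi(y)$ is independent of $y$ for uncountably many $\Delta$. The numbers $\Delta$ with this property form a closed subgroup of $\mathbb R$, which must then be all of $\mathbb R$. Hence $\chi(y)-\chi(0)$ is additive and continuous, so $\chi$ is affine. Its slope is negative because $F$ is a distribution function. This means that $F$ is Gumbel.
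\end{proof}

We can now return to Poisson processes. In a \textbf{race to $g$ events}, each agent picks one of $m$ independent Poisson processes, and the pot is shared by the backers of the picked process that reaches $g$ events first.

\begin{corollary}
Races to $g$ events have a pure equilibrium for all numbers of agents, numbers of processes and positive rates if and only if $g=1$.
\end{corollary}

\begin{proof}
Process $j$ reaches $g$ events at time $\Gamma_j/\lambda_j$, where the $\Gamma_j$ are i.i.d.\ Gamma variables with shape $g$ and scale $1$. So the races are the $F$-pools with $\mu_j=\log\lambda_j$ and $\eps_j=-\log\Gamma_j$. With $x=e^{-y}$, we have
\[
-\log F(y)=x-\log\sum_{i=0}^{g-1}\frac{x^i}{i!}.
\]
Now $F$ is Gumbel exactly when this has the form $cx^b$ with $b,c>0$. Letting $x\to\infty$ forces $b=c=1$, and equality then holds exactly when $g=1$. The result follows from Theorem \ref{th:gumbel}.
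\end{proof}

\section{Discussion}

The pressure to diversify studied in \cite{Mol19} can be met either by randomizing or by dividing the options among the agents. We have seen that the second way can fail even when scores are independent and the options are totally ordered by quality. The obstacle is that a marginal long shot changes the relative value of the other options when it enters or leaves the field. Gumbel noise is the only continuous additive i.i.d.\ noise for which this never prevents an equilibrium.

Our negative results are existence statements. Theorem \ref{th:five} does not estimate the size of the set of bad rates or of the gains from deviating, and it would be interesting to know how close to an equilibrium a pure profile can always be. Similarly, Theorem \ref{th:gumbel} gives no bound on the size of a pool without a pure equilibrium. We do not know whether three options are enough for every continuous non-Gumbel noise, as they are for Poisson scores.

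One can also ask how many agents have to randomize when there is no pure equilibrium. Our cycle can be traversed by two agents while the others stay in place. We leave open whether every Poisson-picking pool has an equilibrium in which at most two agents randomize.

\end{document}
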